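# The Price of Monotone Gradient Norms in Variance-reduced Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** To shrink its quantization grids, the communication-efficient SVRG of Ghadikolaei and Magnússon (2020) uses a memory unit that rejects any snapshot whose gradient norm has increased. We determine what this safeguard costs. Consider $N$ convex, $L$-smooth workers whose average is strongly convex with condition number $\kappa$. With the usual uniformly drawn snapshot and the best step sizes up to $1/L$, the memory unit raises the worst-case cost of a constant-factor improvement from $O(N+\kappa)$ to $\Theta(N+\sqrt N\kappa)$. Our example also disproves the contraction factor stated for the quantized algorithm. We then find the best possible epoch. For $\kappa\ge4$, an epoch that polls $T\le N/2$ workers can divide the squared gradient norm by $1+\Theta(T/\kappa)$, and in high dimension by no more. A recursive estimator attains this order with 4 uplink bits and about $\frac12\log_2\kappa+7$ downlink bits per coordinate, plus one scalar, in each inner message. Without quantization, it attains the exact minimax factor $(1+o(1))(\kappa-1)/T$ as $T/\kappa$ and $N/T$ grow.

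## 1. Introduction

When a model is trained over a wireless network, the most expensive operation is often a round in which every device reports in full precision. The stochastic variance-reduced gradient method (SVRG) of Johnson and Zhang (2013) needs such a round only once per epoch, at a point called the snapshot. In between, it polls one worker at a time. With $N$ workers and condition number $\kappa$, it reduces the optimality gap by a constant factor after $O(N+\kappa)$ replies.

The inner messages can also be compressed. Alistarh et al. (2017) quantize the gradients to a constant number of bits per coordinate. De Sa et al. (2018) quantize the iterates on a grid whose radius is proportional to the gradient norm at the snapshot. Ghadikolaei and Magnússon (2020) use such grids in both directions. The last two works ask for at least $\log_2(\kappa\sqrt d)$ bits per coordinate in dimension $d$. Ghadikolaei and Magnússon also add a *memory unit*: a candidate snapshot with a larger gradient norm is discarded, and the epoch is repeated. The test needs no extra communication and appears to remove only bad epochs. However, the analysis of SVRG controls the objective, and a point with a much smaller objective may have a much larger gradient. We therefore ask how much the memory unit costs, and which inner loop makes the most progress under it.

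The closest results concern the recursive estimator SARAH (Nguyen et al., 2017), which already contracts the gradient norm at cost $O(N+\kappa)$. After tuning, its bound on the squared norm after $T$ inner steps is a factor of order $\sqrt{\kappa/T}$. For strongly convex components, the last-iterate bound of Li et al. (2020) gives order $(\kappa/T)\log(T/\kappa)$. Applying ROOT-SGD (Li et al., 2022) to the shifted components used by SVRG gives $O(\kappa/T)$; its versions with a sharp leading constant assume regularity of the Hessian. None of these bounds gives a contraction for $T\ll\kappa$. Zhou et al. (2022) review methods that make the gradient small at the end of a run, without constraining it at every snapshot.

We show that SVRG with the memory unit has worst-case complexity $\Theta(N+\sqrt N\kappa)$. The lower bound holds on one quadratic problem of dimension $N+1$, for all adaptive choices of epoch lengths and of step sizes up to $1/L$. At the standard step size $1/(12L)$ and for large $N$, $\kappa$ and $T$, the method needs $\Theta(\kappa T)$ epochs, so longer epochs make it slower. We then determine the minimax contraction of the gradient norm for every $T\le N/2$ and $\kappa\geq4$. The new parts of this second result are the short-epoch regime, the exact long-epoch constant without Hessian regularity, quantization in both directions, and a lower bound that remains valid when candidates can be rejected.

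Section 2 gives the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix. The study is theoretical, and the absolute constants are not optimized.

*Notation:* We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. System Model

### 2.1 Problem Statement and Algorithm Model

A master and $N$ workers minimize $f=\frac1N\sum_{i\in[N]}f_i$ over $\mathbb R^d$. Let $g_i=\nabla f_i$, $g=\nabla f$ and $f^\star=\min f$. Worst-case statements range over all dimensions $d$.

**Assumption 1.** Each $f_i$ is convex, each $g_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

This assumption holds throughout. Epoch $k$ starts at the snapshot $w_0=\widetilde w_k$, with $\widetilde g=g(w_0)$ known, and produces a candidate $w$. The master collects $g(w)$, and the memory unit sets

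$$
\widetilde w_{k+1}=\begin{cases}w,&\|g(w)\|\le\|\widetilde g\|,\\ \widetilde w_k,&\text{otherwise.}\end{cases}\tag{1}
$$

The *cost* of an epoch with $T$ inner steps is its number of worker replies, $N+T$.

**Algorithm 1: one epoch of M-SVRG** (Ghadikolaei and Magnússon, 2020)

1. For $t=0,\dots,T-1$, draw $\xi_t$ uniformly from $[N]$ and set
$$w_{t+1}=w_t-\alpha\big(g_{\xi_t}(w_t)-g_{\xi_t}(w_0)+\widetilde g\big).$$
2. Draw $\zeta$ uniformly from $\{0,\dots,T-1\}$ and apply (1) to $w_\zeta$.

We compare this epoch with all others that poll $T$ workers.

**Definition 1 (Minimax contraction).** A *$T$-query epoch* is a randomized procedure that knows $\mu$, $L$, $w_0$, and all $f_i(w_0)$ and $g_i(w_0)$. It adaptively selects at most $T$ workers, learns their functions completely, and returns any candidate $w$. Define

$$
\sigma^\star(T)=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \frac{\mathbb E\min\{\|g(w)\|^2,\|\widetilde g\|^2\}}{\|\widetilde g\|^2},
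$$

where $N$, $\mu$ and $L$ are fixed and $\widetilde g\neq0$.

### 2.2 Quantization

QM-SVRG is the quantized version of Algorithm 1. It rounds each inner iterate without bias to a uniform grid centered at $w_0$, with radius $2\|\widetilde g\|/\mu$ in each coordinate. It also rounds $g_{\xi_t}(w_0)$ to a grid of radius $2L\|\widetilde g\|/\mu$ centered at that vector.

Our algorithm uses the norm-scaled quantizer of Alistarh et al. (2017).

**Definition 2 (Quantizer).** For $\rho>0$, $q_\rho(v)$ rounds each coordinate of $v$, without bias, to an adjacent multiple of $\rho\|v\|/\sqrt d$. We set $q_\rho(0)=0$.

It follows that

$$
\mathbb Eq_\rho(v)=v,\qquad \|q_\rho(v)-v\|\le\rho\|v\|,\qquad \mathbb E\|q_\rho(v)\|^2\le(1+\rho^2/4)\|v\|^2.\tag{2}
$$

A message consists of the scalar $\|v\|$ and an integer vector with $\ell_1$ norm at most $m=\lfloor d(1+1/\rho)\rfloor$. There are at most $2^d\binom{m+d}{d}\le(2e(2+1/\rho))^d$ such vectors. Hence $\rho=2$ needs 4 bits per coordinate, and $\rho=1/(21\sqrt\kappa)$ needs $7+\lceil\frac12\log_2\kappa\rceil$. We treat the scalar as exact. The outer-loop messages are also exact, as in QM-SVRG.

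## 3. Main Results

We begin with the slowdown caused by the memory unit.

**Proposition 1.** For every $N\ge1$ and $\kappa\ge65$, there is a quadratic instance in dimension $N+1$, with a starting point, that has the following property. Run M-SVRG with step sizes $\alpha_k\in(0,1/L]$ and lengths $T_k$, chosen at the start of each epoch from any past information. Let $K$ be the number of epochs until a snapshot has at most half the initial gradient norm or at most a quarter of the initial optimality gap. Then:

1. $\mathbb E\sum_{k\le K}(N+T_k)\ge c(N+\sqrt N\kappa)$.
2. If $\alpha_k=1/(12L)$, $T_k=T$, and $N,\kappa,T\ge C$, then $\mathbb EK\ge c\kappa T$.
3. If the uniform draw is replaced by any rule that selects one of $w_0,\dots,w_{T_k}$, then $\sum_{k\le K}(N+T_k)\ge c(N\kappa)^{2/3}$ on every run.

The instance has one flat direction and $N$ steep ones. Moving along the flat direction injects sampling noise into the steep directions. SVRG tolerates this noise in the objective, but it dominates the gradient norm, so the epochs that make substantial progress are rejected. For $N=\kappa$, the cost rises from $O(\kappa)$ to $\Omega(\kappa^{3/2})$. Using the last iterate still costs $\Omega(\kappa^{4/3})$.

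**Corollary 1.** Let $N,\kappa\ge C$, $\alpha=1/(12L)$ and $T=\lceil96\kappa\rceil$. On this instance, for every sufficiently large number of bits, every run of QM-SVRG satisfies

$$f(\widetilde w_2)-f^\star\ge0.9\,\big(f(\widetilde w_1)-f^\star\big).$$

For these parameters, the adaptive-grid proposition of Ghadikolaei and Magnússon (2020) asserts a contraction factor that tends to $16\kappa/T+1/3\le1/2$ as the number of bits grows. That proposition is therefore false as stated. A linear rate does hold for M-SVRG, and a smaller step size matches our lower bound.

**Proposition 2.** Let $T\ge2$ and $\alpha=1/(8L\sqrt T)$. The candidate of Algorithm 1 satisfies

$$
\mathbb E\|g(w_\zeta)\|^2\le\Big(1-\frac{\sqrt T}{16(8\kappa+\sqrt T)}\Big)\|\widetilde g\|^2 .
$$

**Corollary 2.** With the best epoch lengths and the best step sizes in $(0,1/L]$, the worst-case expected cost for M-SVRG to halve the gradient norm is $\Theta(N+\sqrt N\kappa)$.

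The progress in Proposition 2 grows like $\sqrt T$. We next make it grow like $T$, using the estimator of Nguyen et al. (2017). For long epochs, we read the classical $1/(\mu t)$ step sizes backwards. This is in the spirit of the time reversal between function-value and gradient-norm methods found by Kim et al. (2023).

**Algorithm 2: one quantized recursive epoch**

1. Set $v_0=\widetilde g$ and $\rho=1/(21\sqrt\kappa)$. If $T<32\kappa$, use $\eta_t=1/(32L)$. Otherwise use $\eta_t=2/(8L+\mu(T-t))$.
2. For $t=0,\dots,T-1$:
   - The master broadcasts $\hat v_t=q_\rho(v_t)$, and all nodes set $w_{t+1}=w_t-\eta_t\hat v_t$.
   - A uniformly drawn worker $\xi_t$ sends $q_2\big(g_{\xi_t}(w_{t+1})-g_{\xi_t}(w_t)\big)$. The master adds it to $v_t$ to obtain $v_{t+1}$.
3. If $T<32\kappa$, draw $w$ uniformly from $w_1,\dots,w_T$. Otherwise set $w=w_T$. Apply (1).

Unlike in QM-SVRG, the broadcasts are increments, so the workers must follow all of them.

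**Proposition 3.** For every $T\ge1$, Algorithm 2 satisfies

$$
\mathbb E\|g(w)\|^2\le\frac{\|\widetilde g\|^2}{1+T/(768\kappa)}.\tag{3}
$$

If $\kappa\ge2$, the quantizers are removed, and $\eta_t=1/(L+\mu(T-t))$, then

$$
\mathbb E\|g(w_T)\|^2\le\frac{\kappa-1}{T}\Big(1+5\sqrt{\kappa/T}\Big)^2\|\widetilde g\|^2.\tag{4}
$$

With $T=\lceil768\kappa\rceil$, Algorithm 2 keeps the memory unit and halves the expected squared gradient norm at cost $O(N+\kappa)$. Its number of bits per coordinate does not depend on $d$. Our last proposition shows that both bounds are optimal.

**Proposition 4.** Let $\kappa\ge4$. If $N\ge2T$, then

$$\sigma^\star(T)\ge\frac1{1+324T/\kappa}.$$

If $\varepsilon\in(0,1)$, $T\ge\kappa/\varepsilon^2$ and $N\ge8T/\varepsilon$, then $\sigma^\star(T)\ge(1-C\varepsilon)(\kappa-1)/T$.

Propositions 3 and 4 together give the following.

**Corollary 3.** For $\kappa\ge4$ and $1\le T\le N/2$, we have $1/\sigma^\star(T)=1+\Theta(T/\kappa)$. If also $T/\kappa\to\infty$ and $N/T\to\infty$, then $\sigma^\star(T)=(1+o(1))(\kappa-1)/T$.

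## 4. Conclusions

Rejecting snapshots by their gradient norm changes the worst-case complexity of SVRG, with uniformly drawn snapshots and step sizes up to $1/L$, to $\Theta(N+\sqrt N\kappa)$. The loss comes from combining this test with the SVRG inner loop. A quantized recursive inner loop passes the same test at the minimax rate for every epoch length up to $N/2$. We have not determined the exact complexity of M-SVRG with last-iterate snapshots, and Proposition 1 does not cover averaged snapshots.

## Appendix A. Proofs

We use two standard facts (Nesterov, 2004, Theorem 2.1.5). If $F$ is convex with an $L$-Lipschitz gradient, then

$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac1{2L}\|\nabla F(x)-\nabla F(y)\|^2,\tag{5}$$

$$\|\nabla F(x)-\nabla F(y)\|^2\le L\langle\nabla F(x)-\nabla F(y),x-y\rangle.\tag{6}$$

Both lower bounds use the following functions of $w=(x,z)\in\mathbb R\times\mathbb R^{d-1}$, started at the origin:

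$$
f_i(x,z)=x+\frac\lambda2x^2+\sqrt{\lambda\ell}\,x\langle s_i,z\rangle+\frac\ell2\|z\|^2,\qquad \ell=L-\lambda.\tag{7}
$$

The eigenvalues of the Hessian are $\ell$ and those of a $2\times2$ matrix with trace $L$ and determinant $\lambda\ell(1-\|s_i\|^2)$. Put $\bar s=\frac1N\sum_i s_i$. Then Assumption 1 holds if

$$
\|s_i\|\le1\ \text{for all }i,\qquad \lambda,\ell\ge\mu,\qquad(\lambda-\mu)(\ell-\mu)\ge\lambda\ell\|\bar s\|^2.\tag{8}
$$

### A.1 Proof of Proposition 1

Take $\lambda=\mu$ and $s_i=\frac12(e_i-\frac1N\mathbf 1)\in\mathbb R^N$, where $e_i$ is the $i$th basis vector. Then $\bar s=0$ and $\|s_i\|\le1/2$. We have

$$g(w)=(a,h):=(1+\mu x,\ \ell z),\qquad f(w)-f^\star=\frac{a^2}{2\mu}+\frac{\|h\|^2}{2\ell}.$$

Initially $(a,h)=(1,0)$, and either stopping condition requires $a\le1/2$. Let $K'\le K$ be the number of epochs until a snapshot has $a\le1/2$.

Condition on the start of an epoch $k\le K'$. By (1), its snapshot has $a_0\in(1/2,1]$ and $r:=\|h_0\|\le1$. Define

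$$\chi=\kappa-1,\quad \nu=\alpha\mu,\quad p=\alpha\ell=\nu\chi<1,\quad \Lambda=p\chi,\quad \theta_t=1-(1-\nu)^t\le\nu t .$$

With $D_t=a_0-a_t$, the inner loop reads

$$D_{t+1}=(1-\nu)D_t+\nu\big(a_0+\langle s_{\xi_t},h_t-h_0\rangle/\sqrt\chi\big),$$

$$h_t=(1-p)^th_0+y_t,\qquad y_t=p\sqrt\chi\sum_{j<t}(1-p)^{t-1-j}D_js_{\xi_j}.$$

*Step 1: the flat coordinate.* On every sample path,

$$\tfrac12a_0\theta_t\le D_t\le\tfrac32a_0\theta_t.\tag{9}$$

Indeed, suppose (9) holds up to time $t$. Then $\|y_t\|\le\frac34\sqrt\chi\,a_0$. Since $\chi\ge64$,

$$|\langle s_{\xi_t},h_t-h_0\rangle|/\sqrt\chi\le\tfrac1{16}+\tfrac38a_0\le\tfrac12a_0,$$

which gives (9) at time $t+1$. In particular, $0\le a_0^2-a_t^2\le3\theta_t$.

Let $P$ and $G$ be the decreases of $a$ and of $\|g\|^2$ from this snapshot to the next. Both are nonnegative, and both vanish on rejection. By (9),

$$P\le\tfrac32\,pT/\chi.\tag{10}$$

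*Step 2: the steep coordinates.* The summands of $y_t$ are martingale differences. Hence (9) gives

$$\mathbb Ey_t=0,\qquad\mathbb E\|y_t\|^2\le\Lambda\theta_t^2.\tag{11}$$

We also need a lower bound on every path. Assume $Np\ge675$ and $t\ge3/p$. The weights $\gamma_j=(1-p)^{t-1-j}D_j$ are nonnegative, so

$$4\Big\|\sum_j\gamma_js_{\xi_j}\Big\|^2=\Big\|\sum_j\gamma_je_{\xi_j}\Big\|^2-\frac{(\sum_j\gamma_j)^2}N\ge\sum_j\gamma_j^2-\frac{(\sum_j\gamma_j)^2}N .$$

At least $1/p$ indices satisfy $t/2\le j<t$. For these, $D_j\ge\theta_j/4\ge\theta_t/8$, because $\theta$ is concave and $\theta_0=0$. Therefore

$$\sum_j\gamma_j^2\ge\frac{\theta_t^2}{64}\cdot\frac{1-e^{-2}}{2p}\ge\frac{\theta_t^2}{150p},\qquad\frac{(\sum_j\gamma_j)^2}N\le\frac{9\theta_t^2}{4p^2N}\le\frac{\theta_t^2}{300p}.$$

It follows that $\|y_t\|^2\ge\Lambda\theta_t^2/1200$.

If $w_t$ passes the test (1), then $\|h_t\|^2\le r^2+3\theta_t$, and so $\|y_t\|^2\le4r^2+6\theta_t$. Comparing the two bounds shows that, when $Np\ge675$, every passing iterate satisfies

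$$\theta_t\le\theta_*:=\max\{100r/\sqrt\Lambda,\ 10^8/\Lambda\}.\tag{12}$$

For $t<3/p$, (12) also holds, since then $\theta_t<3/\chi\le3/\Lambda$.

*Step 3: the progress of one epoch.* Assume $Np\ge675$ and $T\ge8/p$. We claim that

$$\mathbb EP\le\tfrac14\mathbb EG+C/\Lambda,\tag{13}$$

$$\mathbb EP\le\tfrac14\mathbb EG+C/(p^3\chi T)\qquad\text{if also }\Lambda\ge2\cdot10^8.\tag{14}$$

Note that $\theta_t\le1/2$ implies $\nu t\le-\ln(1-\theta_t)\le2\theta_t$. Thus, if $\theta_*\le1/2$, at most $2\theta_*/\nu$ positive indices satisfy (12), and

$$\mathbb EP\le\tfrac32\theta_*\min\{T,2\theta_*/\nu\}/T.\tag{15}$$

Suppose first that $r\sqrt\Lambda\le10^6$, so that $\theta_*=10^8/\Lambda$. Then (13) follows from $P\le\frac32\theta_*$. Also, (14) follows from (15) and $\Lambda^2\nu=p^3\chi$.

Now suppose that $r\sqrt\Lambda>10^6$, so that $\theta_*=100r/\sqrt\Lambda\le1/2$. Set

$$t_1=\frac r{2\nu\sqrt\Lambda}=\frac{r\sqrt\Lambda}{2p^2},\qquad\tau=\min\{T,t_1\}\ge8/p .$$

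For $1/p\le t<\tau$, the inequality $a_t^2\le a_0^2$ and (11) give

$$\mathbb E[G\mid\zeta=t]\ge r^2-\mathbb E\|h_t\|^2\ge(1-e^{-2})r^2-\Lambda\nu^2t^2\ge r^2/2 .$$

There are at least $\tau/2$ such indices, so $\mathbb EG\ge r^2\tau/(4T)$. Since $2\theta_*/\nu=400t_1$, (15) gives

$$\mathbb EP\le\frac{6\cdot10^4}{r\sqrt\Lambda}\cdot\frac{r^2\tau}T\le\frac14\mathbb EG .$$

This proves (13) and (14).

*Step 4: summing over epochs.* We may assume that $K'<\infty$ almost surely in parts 1 and 2, since otherwise the expectations are infinite. Then

$$\sum_{k\le K'}P_k\ge\tfrac12,\qquad\sum_{k\le K'}G_k\le1.\tag{16}$$

For part 1, use (10) if $p\le675/\sqrt N$ or $T<8/p$, and use (13) otherwise. In every case,

$$\mathbb EP\le\tfrac14\mathbb EG+C\frac{N+T}{\sqrt N\chi}.$$

The event $\{k\le K'\}$ is determined before epoch $k$, and all terms are nonnegative. Summing and using (16) shows that the expected cost is at least $c\sqrt N\kappa$. It is also at least $N$.

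For part 2, we have $p\ge1/13$, so (14) applies in every epoch $k\le K'$. The same summation gives $\mathbb EK'\ge c\kappa T$.

For part 3, observe that (10) and (12) hold for every selection rule. If $Np<675$, then $P\le CT/(N\chi)$. Otherwise $P\le\frac32\min\{1,\theta_*\}\le C/\sqrt\Lambda$. Combining this with (10) gives

$$P\le C(pT/\chi)^{1/3}(p\chi)^{-1/3}=CT^{1/3}\chi^{-2/3}.$$

In both cases $P\le C(N+T)/(N\chi)^{2/3}$. The first inequality of (16) proves the claim on every run with $K'<\infty$, and all other runs have infinite cost. ∎

### A.2 Proof of Corollary 1

In the first unquantized epoch, $r=0$ and $p\ge1/13$. By (9) and (12), every inner iterate has either $\|g(w_t)\|>1$ or $a_t\ge1-C/\kappa$. Step 1 also gives $|x_t|\le3/(2\mu)$ and $\|z_t\|\le1/\mu$. Thus all iterates lie in the interior of the convex hull of the grid, whose radius is $2/\mu$.

There are finitely many sample sequences. As the number of bits grows, the quantized iterates converge to the unquantized ones, uniformly over these sequences and all rounding outcomes. With enough bits, iterates of the first kind are still rejected, and those of the second kind have $a\ge1-2C/\kappa$. The claim follows from $f-f^\star\ge a^2/(2\mu)$, since the initial gap is $1/(2\mu)$. ∎

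### A.3 Proofs of Proposition 2 and Corollary 2

Here and in A.4, write

$$u_t=g(w_t)-\widetilde g,\quad\delta_t=u_{t+1}-u_t,\quad U_t=\mathbb E\|u_t\|^2,\quad G_t=\|\widetilde g\|^2-\mathbb E\|g(w_t)\|^2 .$$

The function $\Phi(w)=f(w)-f(w_0)-\langle\widetilde g,w-w_0\rangle$ is convex, $L$-smooth and nonnegative. It vanishes at $w_0$ and has gradient $u_t$ at $w_t$.

Let $\hat u_t=g_{\xi_t}(w_t)-g_{\xi_t}(w_0)$ and $Z_t=\sum_{j<t}\hat u_j$. Then $w_t-w_0=-\alpha(t\widetilde g+Z_t)$ and $Z_1=0$. Set

$$B_t=\mathbb E\langle u_t,w_t-w_0\rangle,\qquad S_t=-\mathbb E\langle u_t,\widetilde g\rangle .$$

We have $G_t=2S_t-U_t$, and (6) gives $\mathbb E\|\hat u_t\|^2\le LB_t$. Unmarked sums below run over $1\le t\le T-1$.

We first bound $\sum S_t$ from below. Since $\hat u_t$ has conditional mean $u_t$,

$$tS_t=\frac{B_t}\alpha+\mathbb E\langle u_t,Z_t\rangle\ge\Big(\frac1\alpha-\frac L2\Big)B_t+\frac12\big(\mathbb E\|Z_{t+1}\|^2-\mathbb E\|Z_t\|^2\big).$$

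Dividing by $t$ and summing by parts gives

$$\sum S_t\ge\Big(\frac1\alpha-\frac L2\Big)\sum\frac{B_t}t+\frac12\sum\mathbb E\|Z_t/t\|^2.\tag{17}$$

Next we bound $\sum U_t$ from above. Inequality (5), followed by Young's inequality for $\alpha\langle\delta_t,\hat u_t\rangle$, gives

$$\Phi(w_t)-\Phi(w_{t+1})\ge\alpha\langle u_{t+1},\widetilde g\rangle+\alpha\langle u_t,\hat u_t\rangle+\frac{\|\delta_t\|^2}{4L}-\alpha^2L\|\hat u_t\|^2 .$$

Sum over $0\le t\le T-2$ and take expectations. As $\alpha L\le1/8$,

$$\sum_{t=0}^{T-2}\big(U_t+2\mathbb E\|\delta_t\|^2\big)\le\sum S_t+\alpha L^2\sum B_t .$$

Because $\|u_{t+1}\|^2\le\frac32(\|u_t\|^2+2\|\delta_t\|^2)$, we obtain $\sum U_t\le\frac32\sum S_t+\frac32\alpha L^2\sum B_t$. Together with (17), this gives

$$\sum G_t\ge\sum\Big(\frac12-\frac{\alpha L}4-\frac32\alpha^2L^2t\Big)\frac{B_t}{\alpha t}+\frac14\sum\mathbb E\|Z_t/t\|^2 .$$

The bracket is at least $1/4$, and $B_t\ge\mu\mathbb E\|w_t-w_0\|^2$. Hence

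$$\sum G_t\ge\frac14\sum\mathbb E\Big[\mu\alpha t\,\|\widetilde g+Z_t/t\|^2+\|Z_t/t\|^2\Big]\ge\frac{\|\widetilde g\|^2}4\sum\frac{\mu\alpha t}{1+\mu\alpha t},$$

where the last step minimizes over $Z_t$. Divide by $T$, and use $G_0=0$, $\sum t\ge T^2/4$ and $\mu\alpha T=\sqrt T/(8\kappa)$. This proves Proposition 2.

For Corollary 2, take $T=\max\{N,2\}$. The test (1) can only lower the gradient norm relative to the candidate. By Markov's inequality, the probability that the norm has not halved after $k$ epochs is at most $4\exp(-ck/(1+\kappa/\sqrt N))$. The expected cost is therefore $O(N+\sqrt N\kappa)$. The lower bound is Proposition 1 for $\kappa\ge65$, and the cost of one epoch otherwise. ∎

Part 2 of Proposition 1 is also tight. With probability $1/T$ we have $\zeta=1$, which is an exact gradient step. By (6) and strong convexity, that step multiplies $\|g\|^2$ by at most $1-\alpha\mu$. Thus $O(\kappa T)$ epochs suffice in expectation.

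### A.4 Proof of Proposition 3

Let

$$V_t=\mathbb E\|v_t\|^2,\quad M_t=v_t-g(w_t),\quad\beta_t=\langle\delta_t,w_{t+1}-w_t\rangle,\quad\bar\beta_t=\mathbb E\beta_t .$$

Strong convexity and (6) give $\beta_t\ge\mu\eta_t^2\|\hat v_t\|^2$ and $\mu\beta_t\le\|\delta_t\|^2\le L\beta_t$. By (2),

$$\|\hat v_t\|\ge\frac{20}{21}\|v_t\|,\qquad\|\hat v_t-v_t\|^2\le\frac{\|\hat v_t\|^2}{400\kappa}\le\frac{\beta_t}{400L\eta_t^2}.\tag{18}$$

Consequently,

$$2\langle v_t,\delta_t\rangle=-2\beta_t/\eta_t+2\langle v_t-\hat v_t,\delta_t\rangle\le-1.9\,\beta_t/\eta_t.$$

Given the history up to $w_{t+1}$, the worker's message has mean $\delta_t$. By (2) and (6), its second moment is at most $2L\beta_t$. In particular, $M_t$ is a martingale with $M_0=0$. Since $\eta_tL\le1/4$, we get $V_t-V_{t+1}\ge1.4\,\bar\beta_t/\eta_t$, and so

$$V_t-V_{t+1}\ge\max\{\bar\beta_t/\eta_t,\ \mu\eta_tV_t\},\qquad\mathbb E\|M_t\|^2\le2L\sum_{j<t}\bar\beta_j.\tag{19}$$

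*Short epochs, $T<32\kappa$.* Put $\eta=1/(32L)$ and $A_t=V_0-V_t$. By (19), $A_t$ is nondecreasing, $\bar\beta_{t-1}\le\eta A_t$, and $\mathbb E\|M_t\|^2\le A_t/16$. Since $\mathbb E\langle\widetilde g,M_t\rangle=0$,

$$G_t=A_t+2\mathbb E\langle u_t,M_t\rangle+\mathbb E\|M_t\|^2\ge A_t-\tfrac14U_t-3\mathbb E\|M_t\|^2\ge\tfrac{13}{16}A_t-\tfrac14U_t.\tag{20}$$

To remove $U_t$, let

$$R_t=\hat v_{t-1}-g(w_t)=(\hat v_{t-1}-v_{t-1})+M_{t-1}-\delta_{t-1}.$$

By (18) and the preceding bounds,

$$\mathbb E\|R_t\|^2\le3\big(\tfrac{32}{400}+\tfrac1{16}+\tfrac1{32}\big)A_t\le0.55A_t.$$

Convexity gives $0\le\Phi(w_T)\le-\eta\sum_{t=1}^T\langle u_t,\hat v_{t-1}\rangle$. Moreover,

$$2\mathbb E\langle u_t,\hat v_{t-1}\rangle=-G_t+U_t+2\mathbb E\langle u_t,R_t\rangle\ge-G_t+\tfrac12U_t-1.1A_t .$$

Thus $\sum_{t=1}^TG_t\ge\sum_{t=1}^T(\frac12U_t-1.1A_t)$. Adding half of this inequality to the sum of (20) yields

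$$\sum_{t=1}^TG_t\ge\frac16\sum_{t=1}^TA_t.$$

Finally, (19) and $\mu\eta t\le1$ give $A_t\ge\mu\eta tV_0/2$. The average of the $G_t$ is therefore at least $TV_0/(768\kappa)$, which implies (3).

*Long epochs, $T\ge32\kappa$.* Put $n_t=8\kappa+T-t$, so that $\mu\eta_t=2/n_t$. By (19), $V_t\le(n_t/n_0)^2V_0$. Summation by parts gives

$$\mathbb E\|M_T\|^2\le4\kappa\sum_{t<T}\frac{V_t-V_{t+1}}{n_t}\le4\kappa\Big(\frac{V_0}{n_0}+\sum_{t=1}^{T-1}\frac{V_t}{n_t^2}\Big)\le\frac{8\kappa V_0}{n_0}.$$

Also $V_T\le8\kappa V_0/n_0$. Hence

$$\mathbb E\|g(w_T)\|^2\le2V_T+2\mathbb E\|M_T\|^2\le\frac{32\kappa V_0}{8\kappa+T}\le\frac{V_0}{1+T/(128\kappa)},$$

which implies (3).

*The sharp constant.* Remove the quantizers and put $n_t=\kappa+T-t$, so that $\mu\eta_t=1/n_t$. The worker's message now has conditional second moment at most $L\beta_t$. Its conditional variance is at most $L\beta_t-\|\delta_t\|^2\le(L-\mu)\beta_t$. Therefore

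$$V_t-V_{t+1}\ge\mu(2n_t-\kappa)\bar\beta_t\ge\frac{2n_t-\kappa}{n_t^2}V_t,\qquad\mathbb E\|M_T\|^2\le(\kappa-1)\sum_{t<T}\frac{V_t-V_{t+1}}{2n_t-\kappa}.$$

The first inequality reads $V_{t+1}\le(n_{t+1}/n_t)^2\big(1+(\kappa-1)/n_{t+1}^2\big)V_t$. Since

$$\sum_{j=1}^t\frac{\kappa-1}{n_j^2}\le\frac{\kappa-1}{n_t-1}\le\frac\kappa{n_t},$$

we get $V_t\le(n_t/n_0)^2e^{\kappa/n_t}V_0$. By convexity, $e^x(1-x/2)^{-2}\le1+10x$ on $[0,1]$. Summing by parts and using $\ln(1+x)\le\sqrt x$ gives

$$
\begin{aligned}
\sum_{t<T}\frac{V_t-V_{t+1}}{2n_t-\kappa}&\le\frac{V_0}{2T}+\sum_{t=1}^{T-1}\frac{2V_t}{(2n_t-\kappa)^2}\\
&\le\frac{V_0}{2T}+\frac{V_0}{2T^2}\big(T+10\kappa\ln(1+T/\kappa)\big)\le\frac{V_0}T\Big(1+5\sqrt{\kappa/T}\Big).
\end{aligned}
$$

For $\kappa\ge2$, we also have $V_T\le e(\kappa/T)^2V_0\le\frac{2e\kappa}T\cdot\frac{\kappa-1}TV_0$. Apply Minkowski's inequality to $g(w_T)=v_T-M_T$. Since $\sqrt{1+5s}+\sqrt{2e}\,s\le1+5s$ for $s\ge0$, this proves (4). ∎

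### A.5 Proof of Proposition 4

Fix $\varepsilon\in(0,1]$ and use (7) with $\lambda=(1+\varepsilon)\mu$. Then $\ell\ge2\mu$. Put $n=d-1$ and $s_i=s_0+s_i'$, where

$$s_0\sim\mathcal N(0,\tau^2I/n),\qquad s_i'\sim\mathcal N(0,\sigma^2I/n)$$

are independent. We will choose the variances so that $\tau^2+\sigma^2<1$ and $\tau^2+\sigma^2/N<\varepsilon/4$. As $n\to\infty$, with probability tending to one, all $\|s_i\|\le1$ and $\|\bar s\|^2\le\varepsilon/4$. On this event (8) holds. Conditioning on it changes the probabilities below by $o(1)$.

At the origin, $f_i=0$ and $g_i=(1,0)$ for all $i$. So $\|\widetilde g\|=1$, and the initial data reveal nothing about the $s_i$. By exchangeability, we may assume that the procedure learns $s_1,\dots,s_T$.

Condition on these vectors and on the procedure's randomness. The candidate $w=(x,z)$ is then fixed. The vector $\bar s$ is Gaussian with covariance $\omega I/n$, where

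$$\omega=\omega_0+\frac{(N-T)\sigma^2}{N^2}>\omega_0:=\frac{(1-T/N)^2}{\tau^{-2}+T\sigma^{-2}} .$$

Let $s_\perp$ be the component of $\bar s$ orthogonal to $z$. Whatever the conditional mean, $n\|s_\perp\|^2/\omega$ stochastically dominates a chi-squared variable with $n-1$ degrees of freedom. Hence $\|s_\perp\|^2\ge\omega_0$ with probability tending to one, uniformly over procedures.

The gradient at the candidate is

$$g(w)=\big(1+\lambda x+\sqrt{\lambda\ell}\,\langle\bar s,z\rangle,\ \ \sqrt{\lambda\ell}\,x\bar s+\ell z\big).$$

Define

$$\phi=\Big(1,\ -\sqrt{\lambda/\ell}\,\Big[\bar s+(1-\|\bar s\|^2)\frac{s_\perp}{\|s_\perp\|^2}\Big]\Big).$$

Since $\langle s_\perp,z\rangle=0$ and $\langle s_\perp,\bar s\rangle=\|s_\perp\|^2$, direct expansion gives $\langle g(w),\phi\rangle=1$. By Cauchy–Schwarz, with probability tending to one,

$$\|g(w)\|^2\ge\|\phi\|^{-2}\ge\Big[1+\frac\lambda\ell\Big(\frac12+\omega_0^{-1/2}\Big)^2\Big]^{-1}.\tag{21}$$

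The right side is less than one, so it also bounds $\min\{\|g(w)\|^2,1\}$ from below. Averaging over the instance and letting $n\to\infty$ shows that it is a lower bound on $\sigma^\star(T)$.

For the first claim, take $\varepsilon=1$ and $\tau^2=\sigma^2=1/9$. Then $\omega_0^{-1}\le72T$ and $\lambda/\ell\le4/\kappa$. The bracket in (21) is at most $1+324T/\kappa$.

For the second, take $\tau^2=\varepsilon/8$ and $\sigma^2=1-\varepsilon/4$. The hypotheses give

$$\omega_0^{-1}\le(1+C\varepsilon)T,\qquad\lambda/\ell\le\frac{1+C\varepsilon}{\kappa-1},\qquad1\le\varepsilon^2T/\kappa.$$

The bracket is then at most $(1+C\varepsilon)T/(\kappa-1)$. ∎
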